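# On the Capacity per Sample of a Photon-counting Receiver with Adaptive Sampling Instants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of a photon-counting receiver with dead time $\tau$ is known when a uniform clock of period $T_s\ge\tau$ reads it. We keep the detector and the number of readings, but let the receiver choose each sampling instant from its earlier readings, with no minimum spacing. For peak power $A$ and background $\Lambda_0$, we determine the capacity per sample to within $(1+A\tau)e^{-(A+\Lambda_0)\tau}$ nats. As $A\to\infty$, we obtain the exact capacity for every $T_s\ge\tau$, with or without feedback. For $\Lambda_0\tau\le1.42$, the saturation level rises from $\ln(1+\kappa)$ to $\ln(1+\sqrt\kappa)$ nats per sample, where $\kappa$ is an explicit function of $\Lambda_0\tau$. The gain in saturation level is strict for every positive background and grows like $e\Lambda_0\tau$, whereas schedules fixed in advance gain less than a factor $1.89$. At finite power, we find the exact capacity per sample for strong background and high contrast, and we prove that the clock is optimal when $(A+\Lambda_0)\tau\le\ln2$. For $A\le\Lambda_0$ and $T_s\ge2\tau$, the clock is optimal if and only if no shorter dead time would give it more information per sample. At other finite powers the exact value remains open.

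## I. Introduction

Weak optical signals, such as those of ultraviolet scattering links, are received by counting photons. With an ideal counter the link is the Poisson channel, whose capacity was found by Kabanov [2], Davis [3] and Wyner [4]. In that channel, feedback does not increase capacity.

A practical counter holds its output high for a dead time $\tau$ after each photon, and a converter samples this output [5]. Jiang, Gong, Wang and Xu [1] found the capacity under a uniform clock of period $T_s\ge\tau$. It equals $F(\tau)/T_s$, where $F(\tau)$ is the capacity of one binary channel, and it saturates at large power. The same receiver was later studied with several users [6], and a discrete-time dead-time channel was treated in [7]. Gating the detector against background light has been studied for communication [8] and for estimation [9]. A gate changes which photons the detector sees.

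The formula of [1] assigns the same value $F(\tau)$ to every reading. We ask whether this value is a limit of the detector or only of the clock: **can the same number of readings carry more information if the receiver decides when to take them?** For linear Gaussian channels, Chen, Goldsmith and Eldar [10] showed that irregular sampling sets give no gain over uniform ones with suitable preprocessing. Receiver actions have been studied for probing a channel state [11] and for finding an asynchronous codeword [12]. We know of no earlier treatment of this question for the dead-time receiver.

In this work, we show that the answer depends on the background. A reading of zero certifies that the last $\tau$ seconds contained no photon. A second reading taken $s$ seconds later therefore tests a window of length $s$ only, which holds little background light. This leads to a scheme that needs no feedback. We prove that it is optimal as $A\to\infty$, and also at finite power for strong background and high contrast when sampling is sparse. That converse uses the potential-function argument known for channels whose state is the previous output [13], [14]. Our channel has hidden memory, so it must first be reduced to that form. A second converse covers low flux and weak signals.

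Section II gives the model. Section III bounds the capacity per sample, and Section IV evaluates it for large power and strong background. Section V identifies cases in which the clock is optimal. Sections VI and VII contain numerical values and the conclusion.

## II. System Model

### A. Signal Model

Information is measured in nats. We write $h$ for binary entropy and $d(\cdot\|\cdot)$ for binary divergence, and set $\Psi(y)=y-1-\ln y$.

Photons arrive on $[0,T]$ as a Poisson process. The transmitter controls its intensity $\lambda(t)\in[\lambda_0,\lambda_1]$, where $\lambda_0=\Lambda_0\ge0$, $\lambda_1=A+\Lambda_0$ and $A>0$. As in [1], a reading at time $t\ge\tau$ equals $1$ if $(t-\tau,t]$ contains a photon, and $0$ otherwise. The detector and the optical front end are fixed. Put
$$p_j(s)=1-e^{-\lambda_js},\qquad q=e^{-\lambda_0\tau},\qquad r=e^{-\lambda_1\tau}.$$

### B. The Capacity under a Sampling Budget

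The receiver takes $n=\lfloor T/T_s\rfloor$ readings $Z_1,\dots,Z_n$ at instants $\tau\le t_1\le\dots\le t_n\le T$. Each $t_i$ is a function of $Z^{i-1}=(Z_1,\dots,Z_{i-1})$. The message $M$ is decoded from $Z^n$.

Let $C(T_s)$ be the capacity per second under average error probability, optimized over the sampling rule, when the waveform depends on $M$ alone. Let $C_{\rm fb}(T_s)$ be the capacity when the waveform on $(t_{i-1},t_i]$ may also depend on $Z^{i-1}$. The capacities per sample are
$$\Gamma=\sup_{T_s>0}T_sC(T_s),\qquad \Gamma_{\rm fb}=\sup_{T_s>0}T_sC_{\rm fb}(T_s).$$
Idle time is harmless, so each supremum equals the limit as $T_s\to\infty$.

### C. The Uniform Clock

For on-off signalling with duty cycle $\mu$ in a window of length $s$, define
$$P(s,\mu)=(1-\mu)p_0(s)+\mu p_1(s),$$
$$J(s,\mu)=h(P)-(1-\mu)h(p_0(s))-\mu h(p_1(s)),\qquad F(s)=\max_\mu J(s,\mu).$$
For $T_s\ge\tau$, the clock has capacity $F(\tau)/T_s$ [1, Theorem 11 and Section V-B]. Its saturation level [1, Theorem 15] simplifies to
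$$\lim_{A\to\infty}F(\tau)=\ln(1+\kappa),\qquad \kappa=e^{-h(q)/q}.$$

## III. The Bounds on the Capacity per Sample

For $0\le c<q$ and $w\in[c,q]$, let
$$G_c(w)=h(w)-\frac{q-w}{q-c}h(c)-\frac{w-c}{q-c}h(q).$$
By concavity of $h$, this is the largest information in a binary output whose probability of zero lies in $[c,q]$ and has mean $w$. In particular, $\max G_r=F(\tau)$ and $G_0(w)=h(w)+w\ln\kappa$. Define
$$\Phi(c)=\sup\frac{P(s,\mu)\,G_c(w)+w\,J(s,\mu)}{P(s,\mu)+w},\tag{1}$$
where the supremum is over $w\in[c,q]$, $0<s\le\tau$ and $0<\mu<1$.

### A. Lower Bound

The transmitter sends frames, each made of one slot of length $\tau$ followed by $m$ slots of length $s$. The receiver samples at the end of the long slot. As long as it reads zero, it samples again at the end of the next short slot. At the first one, it abandons the frame.

**Proposition 1.** Let $w\in[r,q]$, $0<s\le\tau$, $0<\mu<1$ and $m\ge1$, and put $K=\sum_{j=0}^{m-1}(1-P)^j$. If $\tau+ms\le(1+w)T_s$, then
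$$T_sC(T_s)\ge\frac{G_r(w)+wKJ(s,\mu)}{1+wK}.\tag{2}$$

*Proof.* See Appendix A-A.

### B. Upper Bound

**Lemma 1.** Suppose that $\rho$ and $\Delta$ satisfy
$$J(s,\mu)\le\rho+\Delta P(s,\mu),\qquad G_0(w)\le\rho-\Delta w\tag{3}$$
for all $s\in[0,\tau]$, $\mu\in[0,1]$ and $w\in[0,q]$. Then $\Gamma_{\rm fb}\le\rho$.

*Proof.* See Appendix A-B.

**Theorem 1.** For all $A$, $\Lambda_0$ and $\tau$,
$$\Phi(r)\le\Gamma\le\Gamma_{\rm fb}\le\Phi(0)\le\Phi(r)+(1+A\tau)e^{-(A+\Lambda_0)\tau}.$$

*Proof.* See Appendix A-C.

The gap decays exponentially in the peak power. The upper bound is weak at low power, which Section V treats by another method.

## IV. Capacity for Large Peak Power and Strong Background

### A. The Saturation Level

Let $q_c\approx0.2415$ be the root of $q=(1-q)^{1+1/q}$. It corresponds to $\Lambda_0\tau\approx1.421$.

**Theorem 2.** For every $\Lambda_0\ge0$ and $T_s\ge\tau$,
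$$\lim_{A\to\infty}C(T_s)=\lim_{A\to\infty}C_{\rm fb}(T_s)=\frac{\rho_\infty}{T_s},$$
where
$$\rho_\infty=\begin{cases}\ln(1+\sqrt\kappa),& q\ge q_c,\\[2pt] \text{the positive root of } e^{\rho}=1+e^{-\rho/q},& q<q_c.\end{cases}$$
The ratio $\rho_\infty/\ln(1+\kappa)$ exceeds $1$ whenever $\Lambda_0>0$. It is asymptotic to $e\Lambda_0\tau$ as $\Lambda_0\tau\to\infty$.

*Proof.* See Appendix A-D.

Irregular spacing alone cannot give this unbounded gain.

**Proposition 2.** If the instants are fixed in advance, the rate is at most $q\ln2$ per sample, for every $A$. This is at most $e\ln2<1.89$ times the saturation level $\ln(1+\kappa)$.

*Proof.* See Appendix A-E.

### B. Finite Peak Power

**Theorem 3.** Let $\Lambda_0>0$ and
$$\Theta=\sup_{0<s\le\tau,\;0<\mu<1}\frac{q\,J(s,\mu)}{q+P(s,\mu)}.$$
If $\Theta\ge-\ln(1-q)$, then $\Gamma=\Gamma_{\rm fb}=\Theta$. This condition holds when $\Lambda_0\tau\ge3$ and $A\ge49\Lambda_0$. For each $q<q_c$, it also holds for all sufficiently large $A$.

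*Proof.* See Appendix A-F.

Here the optimal long slot is always dark. Its reading carries no information and serves only to find a window free of photons.

For $\Lambda_0>0$, put $L=\ln(\lambda_1/\lambda_0)$ and $\bar\gamma=\lambda_1L/(e^L-1)\in(\lambda_0,\lambda_1)$. Substitution shows that $\Psi(\bar\gamma/\lambda_0)=\Psi(\bar\gamma/\lambda_1)$. Call this common value $\sigma$.

**Corollary 1.** Fix $A,\Lambda_0>0$ and let $\tau\to\infty$. Then $\Gamma/F(\tau)$ and $\Gamma_{\rm fb}/F(\tau)$ tend to $e^\sigma$ if $\sigma\le1$, and to $e\sigma$ if $\sigma>1$.

*Proof.* See Appendix A-G.

## V. Optimality of the Uniform Clock

Let $F^*=\max_{0\le s\le\tau}F(s)$.

**Theorem 4.**

1. If $(A+\Lambda_0)\tau\le\ln2$, then $C(T_s)=C_{\rm fb}(T_s)=F(\tau)/T_s$ for all $T_s\ge\tau$.
2. If $A\le\Lambda_0$, then $\Gamma_{\rm fb}\le F^*$.
3. For all parameters, if $F(\tau)<F^*$ and $T_s\ge2\tau$, then $C(T_s)>F(\tau)/T_s$.

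Hence, for $A\le\Lambda_0$ and $T_s\ge2\tau$, the clock is optimal if and only if $F(\tau)=F^*$.

*Proof.* See Appendices B-A to B-D.

**Corollary 2.** Fix $\Lambda_0>0$ and $T_s\ge2\tau$, and let $x_0\approx1.594$ be the positive root of $x=2(1-e^{-x})$. For all sufficiently small $A$, the clock is optimal if $\Lambda_0\tau<x_0$ and suboptimal if $\Lambda_0\tau>x_0$.

*Proof.* See Appendix B-E.

**Remark 1.** An optical attenuator would let the clock attain $F^*\ge\Phi(r)$. Adaptive sampling recovers part of that benefit without altering the front end. Part 2 shows that, for $A\le\Lambda_0$, no sampling rule without attenuation beats a clock with the best attenuator.

**Remark 2.** Theorem 20 of [1] states that the capacity at fixed $T_s$ increases with $\tau$ for $\tau\ge\ln2/\Lambda_0$. This cannot hold as printed, because $F(\tau)\le e^{-\Lambda_0\tau}\ln2$ by Proposition 2. The eventual decrease of $F$ is the source of our gain.

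## VI. Numerical Results

Table I evaluates the formulas of Section IV-A. From $\Lambda_0\tau=0.5$ onward in the table, the adaptive level exceeds the bound for every fixed schedule.

**Table I.** Saturation levels in nats per sample.

| $\Lambda_0\tau$ | Clock | Bound for fixed schedules | Adaptive | Adaptive / clock |
|---|---|---|---|---|
| 0.1 | 0.534 | 0.627 | 0.610 | 1.14 |
| 0.5 | 0.286 | 0.420 | 0.455 | 1.59 |
| 1 | 0.155 | 0.255 | 0.343 | 2.22 |
| 2 | 0.0521 | 0.0938 | 0.202 | 3.89 |
| 4 | 0.00678 | 0.0127 | 0.0532 | 7.85 |

For a finite-power example, take $\Lambda_0\tau=3$ and $A=49\Lambda_0$. Appendix A-F gives $\Gamma>0.052$, while $F(\tau)<0.019$.

## VII. Conclusion

Under background light, the saturation level of the sampled photon counter depends on how the readings are scheduled. We found the optimal level, which is attained without feedback. At finite power, we determined the capacity per sample in the cases of Theorem 3 and in the cases where Theorem 4 shows the clock to be optimal. In all of these cases it equals $\Phi(r)$. We have not proved that $\Gamma=\Phi(r)$ for all parameters.

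## Appendix A. Proofs of the Bounds and the Large-Power Results

### A. Proof of Proposition 1

Switch the slots on independently. The short slots have duty cycle $\mu$, and the long slot reads zero with probability $w$. Every window that is read lies inside its own frame, so the frames form a discrete memoryless channel.

When a short slot is read, the rest of its window is known to be empty. Its input is independent of the earlier readings, so it contributes $J(s,\mu)$ to the chain rule. The $j$-th short slot is read with probability $w(1-P)^{j-1}$. A frame therefore carries $G_r(w)+wKJ$ nats and uses $N=1+wK$ readings on average.

Send $\lfloor(1-\varepsilon)T/(NT_s)\rfloor$ frames with an i.i.d. random code. They fit in $[0,T]$, since $\tau+ms\le NT_s$. Averaged over the code, the numbers of readings in the frames are i.i.d. and bounded. The budget is thus exceeded with vanishing probability, and in that case we stop and declare an error. Unused readings repeat the last instant. The coding theorem and $\varepsilon\to0$ give (2). ∎

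### B. Proof of Lemma 1

Fix the message and a history $z^{i-1}$ of positive probability, with $i\ge2$. The instants $t_1,\dots,t_i$ and the waveform on $[0,t_i]$ are then deterministic. By causality, probabilities along this history can be computed for a Poisson process with that fixed intensity. Let $W_j=(t_j-\tau,t_j]$ and $E=\{Z^{i-1}=z^{i-1}\}$.

**Case 1: $z_{i-1}=0$.** Then $Z_i=1$ exactly when $W_i\setminus W_{i-1}$ contains a photon. This interval has length $s=\min(t_i-t_{i-1},\tau)$, and its photons are independent of $E$. Hence $\mathbb P(Z_i=1\mid E)\in[p_0(s),p_1(s)]$.

**Case 2: $z_{i-1}=1$.** We claim that $\mathbb P(Z_i=0\mid E)\le q$. If $W_i$ meets a window $W_j$ with $j<i-1$ and $z_j=0$, then $W_{i-1}\subset W_j\cup W_i$. This forces $Z_i=1$.

Otherwise, let $E'$ be the event that the readings $z^{i-1}$ result after deleting all photons in $W_i$. Restoring those photons changes no zero reading, so $E'\subset E$. Also, $E'$ is independent of the photons in $W_i$. Therefore
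$$\mathbb P(E,\,Z_i=0)=\mathbb P(E')\,\mathbb P(W_i\text{ is empty})\le q\,\mathbb P(E).$$

Now average over the message. In both cases, concavity of $h$ and (3) give
$$I(M;Z_i\mid Z^{i-1}=z^{i-1})\le\rho+\Delta\big(\mathbb E[Z_i\mid z^{i-1}]-z_{i-1}\big).$$
The last terms telescope, so $I(M;Z^n)\le(n-1)\rho+|\Delta|+\ln2$. Fano's inequality completes the proof. ∎

### C. Proof of Theorem 1

Letting $m$ and $T_s$ grow in (2) gives $\Gamma\ge\Phi(r)$.

For the upper bound, take $\rho=\Phi(0)$ and $\Delta=\sup(J-\rho)/P$ over $0<s\le\tau$ and $0<\mu<1$. For $w>0$, definition (1) gives $(J-\rho)/P\le(\rho-G_0(w))/w$. So $\Delta$ is finite, and (3) holds, with the boundary cases following by continuity. Lemma 1 gives $\Gamma_{\rm fb}\le\Phi(0)$.

For the gap, write
$$h(w)/w=-\ln w+\chi(w),\qquad \chi(w)=-(1-w)\ln(1-w)/w.$$
The function $\chi$ decreases from $1$ to $0$ on $[0,1]$, and
$$G_0(w)=w\,[\ln(q/w)+\chi(w)-\chi(q)].\tag{4}$$
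Since $w(1+\ln(q/w))$ increases on $[0,q]$, we have $G_0(w)\le\epsilon:=(1+A\tau)r$ for $w\le r$.

On $[r,q]$, the difference $G_0-G_r$ is affine with end values $G_0(r)$ and $0$, so it lies in $[0,\epsilon]$. For $w<r$, the ratio defining $\Phi(0)$ is at most $\epsilon+rJ/(P+r)\le\epsilon+\Phi(r)$. Hence $\Phi(0)\le\Phi(r)+\epsilon$. ∎

### D. Proof of Theorem 2

We use two elementary maximizations. First,
$$\max_P[h(P)-\Delta P]=\ln(1+e^{-\Delta}),\quad\text{attained at }P^*=1/(1+e^\Delta).$$
Second, let $\Delta_1=-\ln(1-q)/q$, which is $+\infty$ for $q=1$. Then
$$\max_{0\le w\le q}[G_0(w)+\Delta w]=\begin{cases}\ln(1+\kappa e^\Delta),&\Delta\le\Delta_1,\\ q\Delta,&\Delta\ge\Delta_1.\end{cases}\tag{5}$$
The maximizer is $w^*=\min\{q,\ \kappa e^\Delta/(1+\kappa e^\Delta)\}$.

Choose $\Delta$ so that the two maxima agree, and call their value $\rho$.

- If $q\ge(1-q)^{1+1/q}$, then $\Delta=-\tfrac12\ln\kappa$ satisfies $\Delta\le\Delta_1$. It gives $\rho=\ln(1+\sqrt\kappa)$.
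- Otherwise $q\Delta_1<\ln(1+e^{-\Delta_1})$. The root of $q\Delta=\ln(1+e^{-\Delta})$ then exceeds $\Delta_1$, and $\rho=q\Delta$.

The function $(1-q)^{1+1/q}$ is decreasing, so these cases are $q\ge q_c$ and $q<q_c$. Thus $\rho=\rho_\infty$. Since $J\le h(P)$, condition (3) holds for every $A$, and $T_sC_{\rm fb}(T_s)\le\rho_\infty$.

For achievability, fix $m$ and take $w=w^*$ and $\mu=P^*$. Let $A\to\infty$ with $s\to0$ and $As\to\infty$. Then $P\to P^*$, $J\to h(P^*)$ and $G_r(w^*)\to G_0(w^*)$. Because $T_s\ge\tau$ and $w^*>0$, Proposition 1 applies for large $A$. Letting $m\to\infty$ afterwards, the bound (2) tends to
$$\frac{P^*G_0(w^*)+w^*h(P^*)}{P^*+w^*}=\frac{P^*(\rho-\Delta w^*)+w^*(\rho+\Delta P^*)}{P^*+w^*}=\rho.$$

For $q_c\le q<1$, the gain is strict because $\sqrt\kappa>\kappa$. For $q<q_c$, we have $\rho>q\Delta_1>q\ge\kappa>\ln(1+\kappa)$. Finally, as $q\to0$, we have $\Delta e^\Delta\sim1/q$. Hence $\rho_\infty\sim q\Lambda_0\tau$, while $\ln(1+\kappa)\sim q/e$. ∎

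### E. Proof of Proposition 2

Reveal the background photon process $B$, which is independent of $M$. A reading equals $1$ unless its window is free of background photons, and this happens with probability $q$. Hence
$$I(M;Z^n)\le I(M;Z^n\mid B)\le\sum_iH(Z_i\mid B)\le nq\ln2.$$
By (4), $\ln(1+\kappa)\ge G_0(q/e)\ge q/e$. ∎

### F. Proof of Theorem 3

Taking $w=q$ in (1) gives $\Gamma\ge\Theta$. Put $\rho=\Theta$ and $\Delta=\Theta/q$. The first inequality of (3) follows from the definition of $\Theta$. The hypothesis says that $\Delta\ge\Delta_1$, so (5) gives the second. Lemma 1 yields $\Gamma_{\rm fb}\le\Theta$.

Suppose that $\Lambda_0\tau\ge3$ and $A\ge49\Lambda_0$. Take $s=2/\lambda_1$ and $\mu=0.1$. Then $p_1=1-e^{-2}$ and $p_0\le1-e^{-0.04}$. Moving $p_0$ toward $p_1$ degrades the channel and raises $P$, so $J\ge0.1818$ and $P\le0.1218$. Since $q\le0.0498$, we get $\Theta/q>1.05>\Delta_1$.

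For fixed $q<q_c$, use the parameters of Appendix A-D. They give $\liminf_{A\to\infty}\Theta/q\ge h(P^*)/(q+P^*)=\rho_\infty/q>\Delta_1$. ∎

### G. Proof of Corollary 1

We first show that $\sup_{s,\mu}J/P=\sigma$. Observe the first arrival time, censored at $s$. The divergence between its laws under the rates $\lambda_j$ and $\bar\gamma$ is $p_j(s)\Psi(\bar\gamma/\lambda_j)=p_j(s)\sigma$. Data processing then gives $J\le\sigma P$. Conversely, choose $\mu$ with $(1-\mu)\lambda_0+\mu\lambda_1=\bar\gamma$. As $s\to0$,
$$J/P\to\bar\gamma^{-1}\big[(1-\mu)\lambda_0\Psi(\bar\gamma/\lambda_0)+\mu\lambda_1\Psi(\bar\gamma/\lambda_1)\big]=\sigma.$$

By (4), $G_0(\nu q)/q\to-\nu\ln\nu$ uniformly on $[0,1]$ as $\tau\to\infty$. The ratio defining $\Phi(0)$ equals $(G_0+wJ/P)/(1+w/P)$. Bounding it above by $G_0+w\sigma$, and below by fixing $s$, $\mu$ and $\nu=w/q$, gives
$$\Phi(0)/q\to\max_{0\le\nu\le1}\nu(\sigma-\ln\nu).$$
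This maximum is $e^{\sigma-1}$ for $\sigma\le1$ and $\sigma$ otherwise. The gap in Theorem 1 is $o(q)$, and $F(\tau)\sim q/e$. ∎

## Appendix B. Proofs on the Optimality of the Uniform Clock

Part 3 of Theorem 4 follows from (2) with $m=1$, with $w$ maximizing $G_r$, and with $J(s,\mu)>F(\tau)$.

For Parts 1 and 2, put $\rho=F^*$. We prove that $I(M;Z^n)\le n\rho$ for every code with feedback, and that $F^*=F(\tau)$ in Part 1. We may assume $\lambda_0>0$. Indeed, for $\lambda_0=0$ we can replace $\lambda(t)$ by $\max\{\lambda(t),\varepsilon\}$ and let $\varepsilon\to0$, since $I(M;Z^n)$ and $F$ are continuous in this limit.

### A. A Finer Observation

We reveal photons in rounds. A round starts at an index $i$ with a time $\theta\le t_i$, and the following properties are maintained:

- The revealed data determine $Z^{i-1}$ and $\theta$, and concern only photons up to time $\theta$.
- The interval $(t_i-\tau,\theta]$ is known to contain no photon.

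Initially $i=1$ and $\theta=0$. Let $U=(\max\{\theta,t_i-\tau\},t_i]$, so that $Z_i=1$ exactly when $U$ contains a photon. Let $t^+$ be the next instant if $Z_i=1$, with $t^+=\infty$ for $i=n$. Split $U$ into
$$U_1=U\cap(t^+-\tau,\infty),\qquad U_0=U\setminus U_1.$$
If $U_1$ contains a photon, reveal the time $\xi$ of the last one. Otherwise, reveal whether $U_0$ contains a photon. Then set $\theta=t_i$.

If $U_1$ has no photon, the round determines $Z_i$, and $(t_{i+1}-\tau,t_i]$ is known to be empty. The next round starts at $i+1$.

If $\xi$ is revealed, all readings from index $i$ onward that are taken before $\xi+\tau$ equal $1$. These include $Z_i$ and $Z_{i+1}$. The next round starts at the first instant at or after $\xi+\tau$. Its window meets $[0,t_i]$ only within the empty interval $(\xi,t_i]$.

So the properties are maintained, and a round that finds a photon in $U_1$ uses at least two readings. Given $M$ and the earlier rounds, the photons in $U$ form a Poisson process with deterministic intensity. Mutual information is at most the average divergence from any reference law. By the chain rule, it therefore suffices to find a reference law for the round, depending only on $U_0$ and $U_1$, such that every admissible intensity satisfies
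$$\text{divergence}\le\rho\,\big(1+\mathbb P(U_1\text{ contains a photon})\big).\tag{6}$$

### B. Two Sufficient Conditions

Translate so that $U_0=(0,o]$ and $U_1=(o,\ell]$, with $\ell\le\tau$. Let $\hat p(u)$ be the optimal output probability for a window of length $u$. Write $p_t=(1-t)p_0+tp_1$. The optimality condition $J_\mu=0$ gives
$$\ln\frac{\hat p}{1-\hat p}=\int_0^1\ln\frac{p_t}{1-p_t}\,dt,\qquad d(p_0\|\hat p)=d(p_1\|\hat p)=F.\tag{7}$$

Under the reference law, let $U_0$ be occupied with probability $\hat p(o)$. Let $U_1$ carry an independent Poisson process of intensity $\gamma(u)$.

Consider the round with $U_1$ replaced by $(o,u]$. Let $V(u)$ be its divergence minus $\rho$ times the probability of a photon in $(o,u]$. Then (6) reads $V(\ell)\le\rho$. By (7) and convexity, $V(o)\le F(o)\le\rho$.

The last photon has density $\lambda(t)\exp(-\int_t^u\lambda)$. Differentiating the divergence and the probability in $u$ gives, almost everywhere,
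$$V'=\lambda\,[\Psi(\gamma/\lambda)-\rho-V].\tag{8}$$

**Condition I: $\sigma\le2\rho$.** Take $\gamma=\bar\gamma$. Then $\Psi(\gamma/\lambda)\le\sigma$, so $V'\le\lambda(\rho-V)$. Hence $V\le\rho$.

For the second condition, take $\gamma=\hat p'/(1-\hat p)$ and put $y_j=\gamma p_j/(\lambda_j\hat p)$. Differentiating $F=d(p_j\|\hat p)$ gives
$$F'=\lambda_j[\ln(p_j/\hat p)-F]+\gamma(1-p_j/\hat p),\qquad j=0,1.\tag{9}$$
Equivalently,
$$\lambda_j[\Psi(\gamma/\lambda_j)-\rho-F]-F'=\lambda_j[\Psi(y_j)-\rho].$$

**Condition II: $\Psi(y_j(u))\le\rho$ for $j=0,1$ and $0<u\le\tau$.** The function $\lambda\mapsto\lambda[\Psi(\gamma/\lambda)-\rho-F]-F'$ is convex and is nonpositive at $\lambda_0$ and $\lambda_1$. By (8), $(V-F)'\le-\lambda(V-F)$. Hence $V\le F\le\rho$.

To check these conditions, let $\delta=p_1-p_0$. Pinsker's inequality at $\mu=1/2$ gives
$$F(u)\ge\delta^2/2.\tag{10}$$
Put $v_t=p_t(1-p_t)=(1-t)v_0+tv_1+t(1-t)\delta^2$ and $g_j=\lambda_j/p_j$, and let $\eta=\ln(g_1/g_0)\ge0$. Differentiating the first identity in (7) yields
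$$\frac{\gamma}{\hat p}=\omega_0g_0+\omega_1g_1,\qquad \omega_0=\int_0^1\frac{(1-t)v_0}{v_t}dt,\qquad \omega_1=\int_0^1\frac{tv_1}{v_t}dt.$$
Here $\omega_0+\omega_1\le1$. Since $y_j=\gamma/(\hat pg_j)$, we obtain $y_1\le\min\{1,y_0\}$ and
$$1-y_1=\int_0^1\frac{t(1-t)\delta^2}{v_t}dt+\omega_0(1-e^{-\eta}),\qquad y_0-1\le\omega_1(e^\eta-1).\tag{11}$$

### C. Proof of Theorem 4, Part 1

Let $\lambda_1u\le\ln2$, so that $p_1\le1/2$. Put $a=Au$ and $x=e^a-1$. Then $\delta=(1-p_1)x\ge x/2$.

The derivative of $\ln[z/(1-e^{-z})]$ lies in $(0,1/2)$, so $\eta\le a/2$. It follows that $v_0(1-e^{-\eta})\le v_0(1-e^{-a})=p_0\delta$. By (11),
$$1-y_1\le\int_0^1\frac{(1-t)\delta(t\delta+p_0)}{p_t(1-p_t)}dt=\int_0^1\frac{(1-t)\delta}{1-p_t}dt=1-\frac ax.$$
Thus $1/y_1\le x/a\le1+x/2$, and $y_0\le e^{a/2}\le1+x/2$. For $z\ge1$ we have $\Psi(1/z)\le\Psi(z)\le(z-1)^2/2$. Hence
$$\Psi(y_j)\le x^2/8\le\delta^2/2\le F(u),$$
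and Condition II holds.

It remains to show that $F$ is nondecreasing in this range. From (9) and $y_1\le1$, we get $F'/\lambda_1\ge\Psi(\hat p/p_1)-F$. With $z=p_1-\hat p$,
$$F=p_1\Psi\Big(1-\frac z{p_1}\Big)+(1-p_1)\Psi\Big(1+\frac z{1-p_1}\Big)\le\Psi\Big(1-\frac z{p_1}\Big).$$
The inequality uses $p_1\le1-p_1$ and $\Psi(1+t)\le\Psi(1-t)$. So $F'\ge0$ and $F^*=F(\tau)$. The clock attains this value. ∎

### D. Proof of Theorem 4, Part 2

Here $L\le\ln2$.

**Case 1: $\lambda_1\tau\le1.15$.** We verify Condition II. By Appendix B-C, only $\ln2\le\lambda_1u\le1.15$ remains. In this range,
$$1-2^{-1/2}\le p_0<p_1\le1-e^{-1.15},\qquad 0.207\le v_t\le0.25,\qquad\delta\le\tfrac14.$$
The integral in (11) is at most $\delta^2/(6\cdot0.207)\le0.202\,\delta$. With $R=0.25/0.207$,
$$\omega_j\le\int_0^1\frac{Rt}{1-t+Rt}dt\le\frac12+\frac{R-1}6\le0.535.$$
The function $-\ln(1-p)/p=\int_0^1(1-tp)^{-1}dt$ is log-convex. Its logarithmic derivative at $p=1-e^{-1.15}$ is below $1.29$, so $\eta\le1.29\,\delta$.

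Substituting in (11) gives $1-y_1\le0.9\,\delta$ and $y_0-1\le0.82\,\delta$. Since $\Psi(1-t)/t^2$ increases in $t$,
$$\Psi(y_j)\le\Psi(1-0.9\delta)\le16\,\Psi(0.775)\,\delta^2<0.48\,\delta^2\le F(u).$$

**Case 2: $\lambda_1\tau>1.15$.** We verify Condition I. At $u=1.15/\lambda_1$,
$$\delta/L=\int_0^1f(\ln1.15-tL)\,dt,\qquad f(z)=e^{z-e^z}.$$
The function $f$ is concave where $e^z\in[0.575,1.15]$. So $\delta/L$ is concave in $L\in[0,\ln2]$. Its end values are $0.364$ and $0.355$ to three decimals, and both exceed $8^{-1/2}$. By (10), $2\rho\ge\delta^2\ge L^2/8$.

Hoeffding's lemma [15] states that $\ln(1-\pi+\pi e^L)-\pi L\le L^2/8$ for $\pi\in[0,1]$. At $\pi=1/L-1/(e^L-1)$, the left side equals $\sigma$. Thus $\sigma\le2\rho$. ∎

### E. Proof of Corollary 2

By (7), $F(s)/A^2$ extends analytically in $(A,s)$ to $A=0$ for $s>0$. Its value there is $s^2/[8(e^{\Lambda_0s}-1)]$, as in [1, Theorem 17]. This function has positive derivative for $\Lambda_0s<x_0$ and negative derivative for $\Lambda_0s>x_0$.

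If $\Lambda_0\tau>x_0$, then $F(\tau)<F^*$ for small $A$. If $\Lambda_0\tau<x_0$, then $F$ is nondecreasing on $[0,\tau]$ for small $A$. For $s\le\ln2/(2\Lambda_0)$ this follows from Appendix B-C, and on the remaining compact interval it follows from uniform convergence of the derivative. Theorem 4 gives both claims. ∎
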